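\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof}. }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{{\cal Y}}
\newcommand{\G}{{\cal G}}
\newcommand{\SL}{S_{\rm Lag}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rank}{rank}

\title{H\"older Calmness of Lagrangian Generalized Nash Equilibria\\
under Shared Conic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
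When the players of a generalized Nash equilibrium problem share a conic constraint, canonical perturbations let each of them see a slightly different copy of it. This paper asks how far such a disagreement can move the set of Lagrangian generalized Nash equilibria (LGNEs). For smooth data, definable sets and almost every parameter, the order of H\"older calmness at each LGNE is shown to depend only on the cone, the constraint value and the multipliers. Lipschitz calmness is generic in all games if and only if the cone is polyhedral. Every other definable cone admits an open set of two-player games in which no order above $1/2$ holds. For semidefinite constraints the generic order is exactly $1/2$, and the equilibria at which it cannot be improved are characterized. For definable $C^2$-cone reducible cones in dimension $m$ the worst order is $1/(m-1)$. For the $q$-order cone the order is $\min\{1/2,1-1/q\}$, and for the exponential cone no positive order is generic. The same exponents govern the error bound for the natural residual of the KKT system.

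\vskip 6pt \noindent \textbf{Key words}: generalized Nash equilibrium problems, shared conic constraints, Lagrangian generalized Nash equilibria, H\"older calmness, error bounds, genericity.

\vskip 6pt \noindent \textbf{AMS subject classification}: 90C31, 49J53, 90C22, 91A10
\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP) with a shared conic constraint, each of $N\ge2$ players chooses a strategy $x^\nu$ in a nonempty closed convex set $X_\nu\subset\R^{n_\nu}$, and all players must respect the same requirement $g(x)\in K$. Here $x=(x^1,\ldots,x^N)\in\R^n$, and $K$ is a closed convex cone in a Euclidean space $\Y$ of dimension $m$. With the canonical perturbations of Tang and Zhang \cite{TZ}, player $\nu$ solves
\begin{equation}\label{game}
\begin{array}{ll}
\min\limits_{x^\nu\in X_\nu}&\theta_\nu(x^\nu,x^{-\nu})-\langle v^\nu,x^\nu\rangle\\[4pt]
{\rm s.t.}&g(x^\nu,x^{-\nu})-u^\nu\in K,
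\end{array}
\end{equation}
where $\theta_\nu$ and $g$ are at least $C^2$. Put $X=X_1\times\cdots\times X_N$, $v=(v^1,\ldots,v^N)$, $p=(v;u^1,\ldots,u^N)$ and
$$
\textbf{l}(x,y)=\big(\nabla_{x^\nu}\theta_\nu(x)+{\rm D}_{x^\nu}g(x)^*y^\nu\big)_{\nu=1}^N .
$$
The Lagrangian generalized Nash equilibria (LGNEs) of Rockafellar \cite{Rock} form the set
$$
\SL(p)=\big\{(x,y):\ v-\textbf{l}(x,y)\in N_X(x),\ \ y^\nu\in N_K(g(x)-u^\nu),\ \nu=1,\ldots,N\big\}.
$$
The constraint is shared exactly at the parameters $p(v,u):=(v;u,\ldots,u)$. Nearby parameters describe players who disagree slightly about it, for instance because each measures it separately.

Tang and Zhang study player-specific perturbations for general GNEPs. For shared constraints they pass to a common perturbation and to consensus LGNEs, those with $y^1=\cdots=y^N$. We combine the two settings and ask:
\begin{quote}
\emph{If the players' copies of a shared constraint differ by $\varepsilon$, how far can an LGNE be from the LGNEs of the shared game?}
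\end{quote}
The properties characterized in \cite{TZ} do not answer this. Isolated calmness needs isolated solutions, and equilibria under active shared constraints typically form continua \cite{FFP,DJS}. The Aubin property fails whenever ${\rm int}\,K\neq\emptyset$ and some $\bar y^\nu\ne0$, because replacing $u^\nu$ by $u-td$, with $d\in{\rm int}\,K$ and $t>0$, forces $y^\nu=0$. The appropriate notion is calmness.

A small example shows what can happen. Let $K=\{z\in\R^3:(z_1^2+z_2^2)^{1/2}\le z_3\}$, $X_1=X_2=\R^3$, $g(x)=x^1+x^2$ and $\theta_\nu(x)=\frac12\langle x^\nu,Q_\nu^{-1}x^\nu\rangle$, where $Q_1={\rm diag}(2,1,1)$ and $Q_2=I$. Take $v=0$ and $u=(-3,0,2)$. For small $t>0$,
$$
y^1=(1-2t)(\cos t,\sin t,-1),\quad y^2=(1+3t)(\cos t,-\sin t,-1),\quad x^\nu=-Q_\nu y^\nu
$$
is an LGNE for $u^1=(-3\cos t,4t\sin t,2)$ and $u^2=(-3\cos t,6t\sin t,2)$. Both vectors are within $O(t^2)$ of $u$. At an LGNE of the shared game, either $g(x)-u=0$ or the two multipliers are parallel. At the point above, $\|g(x)-u\|$ and the angle between the multipliers are both of order $t$. Thus a perturbation of size $\varepsilon$ moves the equilibrium by order $\sqrt\varepsilon$. We will see that this persists under small changes of the game.

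Earlier work points to Lipschitz behavior. Drusvyatskiy, Ioffe and Lewis (2016) \cite{DIL} proved that KKT systems of semialgebraic optimization problems are strongly regular for generic parameters, polyhedral or not. Their theorem also applies to consensus LGNEs with semialgebraic data; see Shikhman (2022) \cite{Sh} for normalized equilibria under inequality constraints. Ma and Sun (2025) \cite{MS} extended the equivalence of the Aubin property and strong regularity from polyhedral to $C^2$-cone reducible sets. These results concern isolated solutions.

The closest work treats the nonisolated solutions produced by shared \emph{inequalities}. Izmailov and Solodov (2014) \cite{IS}, Dreves et al.\ (2014) \cite{DFFH} and Fischer et al.\ (2016) \cite{FHIS} established Lipschitz error bounds under rank conditions. Generic properties of these systems were studied by Dorsch, Jongen and Shikhman (2013) \cite{DJS} and Herrich (2014) \cite{He}. Our positive statement for polyhedral cones is a version of their results. We know of no corresponding result for a non-polyhedral shared constraint. H\"older and logarithmic error bounds do appear in conic feasibility, in the work of Sturm (2000) \cite{St} and of Lindstrom, Louren\c co and Pong (2023) \cite{LLP}. There they come from a failure of Slater's condition, which is exceptional among feasible systems. Here they occur on open sets of games in which every player's constraint has an invertible derivative.

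The table gives the best order of calmness that holds, for every number of players and every smooth game, at all LGNEs of almost every shared parameter.
\begin{center}
\begin{tabular}{lll}
\hline
Definable cone $K$&Best generic order&Theorem\\ \hline
polyhedral&$1$&\ref{th:poly}\\
not polyhedral&at most $1/2$&\ref{th:gap}\\
positive semidefinite, second-order ($m\ge3$)&$1/2$&\ref{th:sdp}, \ref{th:norms}\\
$C^2$-cone reducible ($m\ge3$)&at least $1/(m-1)$, attained&\ref{th:red}, \ref{th:norms}\\
$q$-order cone ($m\ge3$, $1<q<\infty$)&$\min\{1/2,1-1/q\}$&\ref{th:norms}\\
exponential cone&no positive order&\ref{th:exp}\\ \hline
\end{tabular}
\end{center}

Section 2 reduces generic calmness to a property of the cone. Section 3 separates polyhedral cones from all others. Section 4 treats semidefinite constraints, and Section 5 treats cones with smaller orders. Section 6 concludes.

\section{H\"older calmness of LGNEs}

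Product spaces carry the maximum of the Euclidean norms of their factors, and $\alpha\in(0,1]$ throughout. We often use that $y\in N_K(z)$ if and only if $z\in N_{K^\circ}(y)$, where $K^\circ$ is the polar cone.

\begin{definition}
The mapping $\SL$ is calm of order $\alpha$ at $\bar p$ for $(\bar x,\bar y)\in\SL(\bar p)$ if there is $\kappa>0$ such that
$$
\dist\big((x,y),\SL(\bar p)\big)\le\kappa\|p-\bar p\|^\alpha
$$
for all $p$ near $\bar p$ and all $(x,y)\in\SL(p)$ near $(\bar x,\bar y)$.
\end{definition}

\begin{remark}\rm
This property is an error bound. For $\bar p=p(v,u)$ put $\hat x=\Pi_X(x+v-\textbf{l}(x,y))$ and $\hat y^\nu=\Pi_{K^\circ}(y^\nu+g(x)-u)$, and let $R(x,y)=\|(x,y)-(\hat x,\hat y)\|$ be the natural residual. Projections are nonexpansive, so $R\le\|p-\bar p\|$ on $\SL(p)$. Conversely, $(\hat x,\hat y)\in\SL(\hat p)$ for
$$
\hat v=v+x-\hat x+\textbf{l}(\hat x,\hat y)-\textbf{l}(x,y),\qquad \hat u^\nu=u+g(\hat x)-g(x)+\hat y^\nu-y^\nu,
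$$
and $\|\hat p-\bar p\|=O(R)$ locally. Hence calmness of order $\alpha$ is equivalent to $\dist((x,y),\SL(\bar p))=O(R(x,y)^\alpha)$ near $(\bar x,\bar y)$.
\end{remark}

The next notions involve only the cone. For $z=(z^1,\ldots,z^N)$ and $y=(y^1,\ldots,y^N)$ define
$$
\G=\{(z,y):y^\nu\in N_K(z^\nu),\ \nu=1,\ldots,N\},\qquad
\G_0=\{(z,y)\in\G:z^1=\cdots=z^N\},
$$
$$
\Delta(z,y)=\max_\nu\|z^\nu-z^1\|,\qquad \rho(z,y)=\dist((z,y),\G_0).
$$
Both sets are closed. The number $\Delta$ measures the disagreement, and $\rho$ is the distance to a configuration in which all multipliers are normal to $K$ at one point. For $(z,y)\in\G_0$ we also write $z$ for the common value of the $z^\nu$.

\begin{definition}
A point $\bar\zeta\in\G_0$ is regular of order $\alpha$ if $\rho\le\kappa\Delta^\alpha$ on a neighborhood of $\bar\zeta$ in $\G$, for some $\kappa>0$. The cone $K$ has order $\alpha$ if, for every $N$, all points of $\G_0$ are regular of order $\alpha$.
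\end{definition}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[{\rm(a)}] The points that are regular of order $\alpha$ form an open subset of $\G_0$, and they are regular of every smaller order.
\item[{\rm(b)}] For $(z,y)\in\G$ and $s,t\in(0,1]$ one has $\rho(sz,ty)\le\rho(z,y)$.
\item[{\rm(c)}] On $\G$ one has $\rho\le\|z^1\|+\Delta$. If $y=0$, then $\rho\le\Delta$.
\item[{\rm(d)}] A finite product of cones of order $\alpha$ has order $\alpha$.
\item[{\rm(e)}] A polyhedral cone has order $1$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the definition. For (b), the map $(z,y)\mapsto(sz,ty)$ is nonexpansive and preserves $\G_0$. For (c), compare with the points $(0,y)$ and $(z^1,0)$ of $\G_0$. For (d), $\rho$ is at most the sum of its values on the factors, and the disagreement of each factor is at most $\Delta$. In case (e), $\G$ is a finite union of polyhedral convex cones $P$. Hoffman's error bound for linear systems \cite{Ho} gives $\dist(\zeta,P\cap\G_0)\le\kappa\Delta(\zeta)$ on each $P$.
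\end{proof}

\subsection{Calmness for the general setting}

Let $\Omega=\gph N_X\times\G$ and $\Omega_0=\gph N_X\times\G_0$. For $\omega=(x,\xi,z,y)$ put
$$
H(\omega)=\big(\textbf{l}(x,y)+\xi,\ g(x)-z^1\big),
$$
and regard $\rho$ and $\Delta$ as functions of $\omega$. Then
\begin{equation}\label{lift}
\omega\in\Omega,\ H(\omega)=(v,u)\ \Longrightarrow\ (x,y)\in\SL\big(v;(u+z^1-z^\nu)_{\nu=1}^N\big),
\end{equation}
and the parameter on the right is at distance $\Delta(\omega)$ from $p(v,u)$.

A single sequence with $\rho\gg\Delta^\alpha$ does not disprove calmness, since it need not lie in a fiber of $H$. The following proposition shows that a large enough family of such sequences does.

\begin{proposition}\label{prop:fail}
Let $T$ be a $C^1$ manifold and $\sigma:T\to\Omega_0$ a $C^1$ map. Let $\sigma_k:T\to\Omega$ be continuous maps converging uniformly to $\sigma$, with $\rho>c_k\Delta^\alpha$ on $\sigma_k(T)$ and $c_k\to\infty$. Suppose that $H\circ\sigma$ is a submersion at $\bar t$. Write $\sigma(\bar t)=(\bar x,\bar\xi,\bar z,\bar y)$ and $(v,u)=H(\sigma(\bar t))$. Then $\SL$ is not calm of order $\alpha$ at $\bar p=p(v,u)$ for $(\bar x,\bar y)$, even when $v$ is kept fixed.
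\end{proposition}
\begin{proof}
The implicit function theorem gives a continuous map $s$ from a closed ball $B$ about $0$ in $\R^n\times\Y$ into $T$, with $s(0)=\bar t$ and $H(\sigma(s(b)))=(v,u)+b$. Put
$$
\psi_k(b)=H(\sigma(s(b)))-H(\sigma_k(s(b))),\qquad \epsilon_k=\max_{B}\|\psi_k\|.
$$
Then $\epsilon_k\to0$. For large $k$, $\psi_k$ maps the closed ball of radius $\epsilon_k$ into itself, so it has a fixed point $b_k$ there by Brouwer's theorem. The points $\omega_k=\sigma_k(s(b_k))$ satisfy $H(\omega_k)=(v,u)$ and converge to $\sigma(\bar t)$.

Let $\rho_k$ and $\Delta_k$ be the values of $\rho$ and $\Delta$ at $\omega_k$. Then $\Delta_k\to0$, and $\Delta_k>0$ because $\rho_k>0$. By (\ref{lift}), $(x_k,y_k)\in\SL(p_k)$ with $\|p_k-\bar p\|=\Delta_k$. If $(x',y')$ is a nearest point to $(x_k,y_k)$ in $\SL(\bar p)$, then $(g(x')-u,y')\in\G_0$. Also $z_k^1=g(x_k)-u$. With a local Lipschitz constant $L_g\ge1$ of $g$, we obtain for large $k$
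\begin{equation}\label{lower}
L_g\dist\big((x_k,y_k),\SL(\bar p)\big)\ge\rho_k-\Delta_k\ge(c_k-1)\|p_k-\bar p\|^\alpha .
\end{equation}
This excludes calmness of order $\alpha$.
\end{proof}

A set or map is called \emph{definable} if it is definable in the o-minimal structure $\R_{\rm an,exp}$. This class contains the semialgebraic sets, the exponential and all real powers, and it is closed under first-order constructions. We use the following facts, valid for every integer $r\ge1$ \cite[Section 4]{DM}.
\begin{itemize}
\item[(F1)] A definable set has a finite partition into $C^r$ manifolds (strata) satisfying Whitney's condition (a): if points $\omega_k$ of a stratum $M'$ converge to a point $\omega$ of a stratum $M$, then every limit of the tangent spaces $T_{M'}(\omega_k)$ contains $T_M(\omega)$.
\item[(F2)] A definable set-valued mapping with nonempty values has a definable selection.
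\item[(F3)] (Cell decomposition.) A definable function on $\R^j$ is $C^r$ on finitely many connected open sets with dense union. If $\Gamma$ is a definable map on $B\times(0,1)$, then $B$ has a finite partition into $C^r$ manifolds $M$, with continuous functions $\delta_M:M\to(0,1]$, such that $\Gamma$ is continuous on each set $\{(\omega,\tau):\omega\in M,\ 0<\tau<\delta_M(\omega)\}$.
\end{itemize}
We call the game (\ref{game}) \emph{smooth} if all $\theta_\nu$ and $g$ are $C^\infty$ and all $X_\nu$ are definable. No convexity or monotonicity of the functions is required.

\begin{theorem}\label{th:transfer}
Let $K$ be definable, let the game be smooth, and fix $\alpha$. For almost every $(v,u)\in\R^n\times\Y$, the following are equivalent at every $(\bar x,\bar y)\in\SL(p(v,u))$:
\begin{itemize}
\item[{\rm(i)}] $\SL$ is calm of order $\alpha$ at $p(v,u)$ for $(\bar x,\bar y)$;
\item[{\rm(ii)}] the point $(g(\bar x)-u,\bar y)$ of $\G_0$ is regular of order $\alpha$.
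\end{itemize}
\end{theorem}
\begin{proof}
Let $B$ be the set of $\omega\in\Omega_0$ whose part $(z,y)$ is not regular of order $\alpha$. This set is definable. By (F2) there is a definable map $\Gamma:B\times(0,1)\to\Omega$ with
$$
\|\Gamma(\omega,\tau)-\omega\|<\tau,\qquad \Delta(\Gamma(\omega,\tau))^\alpha<\tau\,\rho(\Gamma(\omega,\tau)).
$$
Take $r$ larger than the dimension of the space containing $\Omega$. Stratify $\Omega_0$ by (F1), and partition $B$ by (F3). By Sard's theorem, almost every $(v,u)$ is a regular value of the restriction of $H$ to each of these finitely many manifolds. Fix such a pair, put $\bar p=p(v,u)$, and let $(\bar x,\bar y)\in\SL(\bar p)$. Then
$$
\bar\omega=\big(\bar x,\ v-\textbf{l}(\bar x,\bar y),\ g(\bar x)-u,\ \bar y\big)\in\Omega_0\cap H^{-1}(v,u).
$$

Suppose that (ii) fails. Then $\bar\omega$ lies in a piece $M$ of $B$. Let $T$ be an open neighborhood of $\bar\omega$ in $M$ on which $\delta_M$ is bounded away from zero. Proposition \ref{prop:fail} applies to the inclusion $\sigma$ of $T$ and to $\sigma_k=\Gamma(\cdot,1/k)$ for large $k$. Hence (i) fails.

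Suppose that (ii) holds, and let $M$ be the stratum of $\Omega_0$ through $\bar\omega$. A regular normal to $\Omega_0$ at any point is orthogonal to the stratum through that point. By Whitney's condition (a), the limiting normal cone $N_{\Omega_0}(\bar\omega)$ is therefore orthogonal to $T_M(\bar\omega)$. Since ${\rm D}H(\bar\omega)$ maps $T_M(\bar\omega)$ onto $\R^n\times\Y$,
$$
0\in{\rm D}H(\bar\omega)^*\lambda+N_{\Omega_0}(\bar\omega)\ \Longrightarrow\ \lambda=0 .
$$
This is the Mordukhovich criterion \cite[Theorem 9.43]{RW} for metric regularity of the restriction of $H$ to the closed set $\Omega_0$. Thus, for some $\kappa'>0$,
\begin{equation}\label{mr}
\dist\big(\omega',\Omega_0\cap H^{-1}(v,u)\big)\le\kappa'\|H(\omega')-(v,u)\|\quad\mbox{for }\omega'\in\Omega_0\mbox{ near }\bar\omega .
\end{equation}
Now let $p=(v';u^1,\ldots,u^N)$ be near $\bar p$, put $\varepsilon=\|p-\bar p\|$, and let $(x,y)\in\SL(p)$ be near $(\bar x,\bar y)$. The point $\omega=(x,v'-\textbf{l}(x,y),(g(x)-u^\nu)_\nu,y)$ lies in $\Omega$ and is near $\bar\omega$. It satisfies $\Delta(\omega)\le2\varepsilon$ and $H(\omega)=(v',u^1)$. By (ii) there is $\omega'\in\Omega_0$ with $\|\omega'-\omega\|=O(\varepsilon^\alpha)$. As $H$ is locally Lipschitz, $\|H(\omega')-(v,u)\|=O(\varepsilon^\alpha)$. By (\ref{mr}), some point of $\Omega_0\cap H^{-1}(v,u)$ is within $O(\varepsilon^\alpha)$ of $\omega$. Its part $(x,y)$ belongs to $\SL(\bar p)$ by (\ref{lift}), which proves (i).
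\end{proof}

The derivation of (\ref{mr}) follows Ioffe's Sard theorem for stratifiable mappings \cite{Io}, and the family $\Gamma$ is modelled on Whitney's wing lemma. If $u^1=\cdots=u^N$, one may take $\omega'=\omega$ and obtains a Lipschitz estimate. For generic parameters, any loss of order is thus caused by disagreement alone.

\subsection{Linear-quadratic GNEPs}

It remains to decide whether irregular points occur for generic parameters. For symmetric positive definite operators $Q_1,\ldots,Q_N$ on $\Y$, consider the \emph{quadratic game}
\begin{equation}\label{model}
X_\nu=\Y,\qquad \theta_\nu(x)=\tfrac12\langle x^\nu,Q_\nu^{-1}x^\nu\rangle,\qquad g(x)=x^1+\cdots+x^N .
\end{equation}
Its consensus LGNEs are given by $x^\nu=Q_\nu(v^\nu-y)$ and $\sum_\nu Q_\nu v^\nu-u\in(\sum_\nu Q_\nu)y+N_{K^\circ}(y)$. This inclusion is strongly monotone. So the consensus LGNE is unique and globally Lipschitz in $(v,u)$, for every $K$.

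\begin{definition}
Order $\alpha$ fails robustly in the game (\ref{model}) if there are an open ball $U\subset\Y^N$, a pair $(\bar v,\bar u)$ and $\delta>0$ with the following property. For all $C^2$ functions within $\delta$ of those in (\ref{model}) in the $C^2(U)$ norm, and all $(v,u)$ within $\delta$ of $(\bar v,\bar u)$, the set $\SL(p(v,u))$ contains a point $(x,y)$ with $x\in U$ for which calmness of order $\alpha$ fails.
\end{definition}

\begin{lemma}\label{lem:robust}
Let $T$ be open in a Euclidean space and let $\gamma=(z,y):T\to\G_0$ be $C^1$. Let $\gamma_k:T\to\G$ be continuous maps converging uniformly to $\gamma$, with $\rho>c_k\Delta^\alpha$ on $\gamma_k(T)$ and $c_k\to\infty$. If
\begin{equation}\label{subm}
t\longmapsto z(t)+\sum_{\nu=1}^NQ_\nu y^\nu(t)
\end{equation}
is a submersion at some $\bar t\in T$, then order $\alpha$ fails robustly in the game (\ref{model}).
\end{lemma}
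\begin{proof}
Put $\sigma(x,t)=(x,0,\gamma(t))$ and $\sigma_k(x,t)=(x,0,\gamma_k(t))$. For (\ref{model}),
$$
H(\sigma(x,t))=\Big(\big(Q_\nu^{-1}x^\nu+y^\nu(t)\big)_\nu,\ \sum_\nu x^\nu-z(t)\Big).
$$
Subtracting $Q_\nu$ times the $\nu$th block from the last block, for every $\nu$, turns the last block into the negative of (\ref{subm}). So $H\circ\sigma$ is a submersion at $(\bar x,\bar t)$, where $\bar x^\nu=-Q_\nu y^\nu(\bar t)$. Let $(\bar v,\bar u)$ be its value there and $U$ a ball about $\bar x$. A $C^2(U)$-small change of the data makes a $C^1$-small change of $H\circ\sigma$ near $(\bar x,\bar t)$. By the implicit function theorem, the changed map takes every value close to $(\bar v,\bar u)$ at some point near $(\bar x,\bar t)$ where it is a submersion. Apply Proposition \ref{prop:fail} at that point.
\end{proof}

\begin{theorem}\label{th:order}
Let $K$ be a closed convex cone.
\begin{itemize}
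\item[{\rm(a)}] If $K$ is definable and has order $\alpha$, then in every smooth game, for almost every $(v,u)$, $\SL$ is calm of order $\alpha$ at $p(v,u)$ for every LGNE.
\item[{\rm(b)}] If for some $N$ a point of $\G_0$ is not regular of order $\alpha$, then order $\alpha$ fails robustly in a quadratic game with $N+m$ players.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem \ref{th:transfer}. For (b), take $(z_k,y_k)\in\G$ converging to $(\bar z,\bar y)\in\G_0$, with $\rho>k\Delta^\alpha$ and $\Delta\le1$ at $(z_k,y_k)$. Lemma \ref{lem:basic}(c) gives $y_k\ne0$. If $\bar y=0$, replace $y_k$ by $y_k/\|y_k\|$ for large $k$ and pass to a convergent subsequence. This keeps $\Delta$ and, by Lemma \ref{lem:basic}(b), does not decrease $\rho$. We may therefore assume that $\bar y^j\neq0$ for some $j$.

For $t\in T=(1/2,2)^m$, form $\gamma_k(t)$ by appending to $(z_k,y_k)$ the $m$ further pairs $(z_k^j,t_iy_k^j)$, $i=1,\ldots,m$. Again $\Delta$ is unchanged and $\rho$ does not decrease. The maps $\gamma_k$ converge uniformly to an affine map $\gamma:T\to\G_0$, for which the partial derivatives of (\ref{subm}) are $Q_{N+i}\bar y^j$. The set $\{Q\bar y^j:Q\succ0\}$ is open in $\Y$, so these vectors can be chosen to form a basis. Now apply Lemma \ref{lem:robust}.
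\end{proof}

\begin{remark}\rm
The failures constructed in Lemma \ref{lem:robust} also hold for the strategies alone. For small $\delta$, each ${\rm D}_{x^\nu}g$ is close to the identity on $U$. So every local equilibrium in $U$ has multipliers, and for fixed $v$ the equation $\textbf{l}(x,y)=v$ makes $y$ a Lipschitz function of $x$, bounded uniformly over these games. Each player's Lagrangian then has a positive definite Hessian in $x^\nu$, so every LGNE with $x\in U$ is a local equilibrium. Hence (\ref{lower}) holds, with another constant, for the distance from $x_k$ to the set of local equilibria of the shared game. In (\ref{model}) itself, local equilibria are global.
\end{remark}

\section{Polyhedral and non-polyhedral shared constraints}

Suppose that $K$ is not polyhedral. Let $L={\rm span}\,K^\circ$, choose a unit vector $b\in{\rm ri}\,K^\circ$, and put $E=L\cap b^\perp$. Since $K^\circ\ne L$, we have $-b\notin K^\circ$. Hence
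$$
K^\circ=\{a+sb:\ a\in E,\ s\ge h(a)\}
$$
for a finite sublinear function $h$ on $E$. The relative boundary of $K^\circ$ consists of the points $\eta(a)=a+h(a)b$. On ${\rm ri}\,K^\circ$ the normal cone is $L^\perp$. If $h$ is differentiable at $a$ and $t>0$, then
\begin{equation}\label{normal}
N_{K^\circ}(t\eta(a))=L^\perp+\R_+r(a),\qquad r(a):=\nabla h(a)-b\in L .
\end{equation}
Let $D$ be any dense set of points of differentiability. Then $\nabla h(D)$ is bounded, and $h=\sup_{a\in D}\langle\nabla h(a),\cdot\rangle$, because both sides are continuous and agree on $D$. As $K^\circ$ is not polyhedral,
\begin{equation}\label{infinite}
\nabla h(D)\ \mbox{ is bounded and infinite.}
\end{equation}

The first theorem needs no definability of $K$.

\begin{theorem}\label{th:poly}
For a closed convex cone $K$ the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $K$ is polyhedral;
\item[{\rm(ii)}] in every smooth game with cone $K$, for almost every $(v,u)$, $\SL$ is calm of order $1$ at $p(v,u)$ for every LGNE.
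\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{lem:basic}(e) and Theorem \ref{th:order}(a) show that (i) implies (ii). Let $K$ be non-polyhedral. By Theorem \ref{th:order}(b), it suffices to show that for $N=2$ the origin of $\G_0$ is not regular of order $1$.

Suppose that $\rho\le\kappa\Delta$ near the origin. By (\ref{infinite}) there are points of differentiability $a_1,a_2$ with $0<\|r(a_1)-r(a_2)\|<1/\kappa$. Fix a small $t>0$, and put $y^\nu=t\eta(a_\nu)$ and $z^\nu=\tau r(a_\nu)$. For small $\tau>0$, let $(\hat z_\tau,\hat y_\tau)$ be a nearest point to $(z,y)$ in $\G_0$. Then $\hat y_\tau\to y$ as $\tau\downarrow0$, and
$$
\|\hat z_\tau/\tau-r(a_1)\|\le\kappa\|r(a_1)-r(a_2)\|<1 .
$$
A cluster point of $\hat z_\tau/\tau$ lies in $N_{K^\circ}(y^1)\cap N_{K^\circ}(y^2)$, which equals $L^\perp$ by (\ref{normal}). This contradicts $\dist(r(a_1),L^\perp)=\|r(a_1)\|\ge1$.
\end{proof}

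For definable cones the order drops at once to $1/2$ or less, and two players suffice.

\begin{theorem}\label{th:gap}
Let $K$ be definable and not polyhedral. There is a quadratic game with two players in which every order $\alpha>1/2$ fails robustly.
\end{theorem}
\begin{proof}
By (F3) and (\ref{infinite}), $h$ is $C^2$ with nonzero Hessian on some nonempty open set. So there are $\bar a\neq0$, a unit vector $d\in E$ and constants $\delta,c,C>0$ such that $h$ is $C^2$, $\langle d,\nabla^2h\,d\rangle\ge c$ and $\|\nabla^2h\|\le C$ on the ball $A$ of radius $2\delta$ about $\bar a$. Let
$$
T=\{(a,t_1,t_2,\ell)\in E\times(1/2,2)^2\times L^\perp:\ \|a-\bar a\|<\delta\}.
$$
For $0\le\tau<\delta/3$ put $a_1=a$ and $a_2=a+\tau d$, and define $\gamma_\tau:T\to\G$ by
$$
z^\nu=\ell+\tau r(a_\nu),\qquad y^\nu=t_\nu\eta(a_\nu),\qquad\nu=1,2 .
$$
Then $\gamma_0$ is a $C^1$ map into $\G_0$, $\gamma_\tau\to\gamma_0$ uniformly, and $\Delta\le C\tau^2$ on $\gamma_\tau(T)$.

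We claim that $\rho\ge c\tau/(4C)$ on $\gamma_\tau(T)$. Since $c\le C$, we may assume $\rho<\tau$. Let $(\hat z,\hat y)$ be a nearest point of $\G_0$. From $\langle z^1,b\rangle=-\tau$ we get $\langle\hat z,b\rangle<0$, so $\hat z\notin L^\perp$. Therefore each $\hat y^\nu$ lies on the relative boundary of $K^\circ$. Write $\hat y^\nu=t_\nu\eta(\hat a_\nu)$. Projection onto $E$ gives $\|\hat a_\nu-a_\nu\|\le2\rho$, so $\hat a_\nu\in A$. By (\ref{normal}), the component of $\hat z$ in $L$ is a positive multiple of both $r(\hat a_1)$ and $r(\hat a_2)$. Hence $\nabla h(\hat a_1)=\nabla h(\hat a_2)$, and
$$
c\tau\le\|\nabla h(a_2)-\nabla h(a_1)\|\le4C\rho .
$$
This proves the claim. It follows that $\rho/\Delta^\alpha\to\infty$ uniformly as $\tau\downarrow0$ when $\alpha>1/2$.

It remains to choose $Q_1$ and $Q_2$. The vectors $\bar r=r(\bar a)$ and $\bar\eta=\eta(\bar a)$ are nonzero and orthogonal. For small $s>0$ put
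$$
Q_1=I+s(\bar r\bar\eta^T+\bar\eta\bar r^T),\qquad Q_2=2I-Q_1 .
$$
The map (\ref{subm}) is $\ell+(t_1Q_1+t_2Q_2)\eta(a)$. At $(\bar a,1,1,0)$ its derivative in $a$ has range $L\cap\bar r^\perp$, and its derivative in $\ell$ has range $L^\perp$. These span $\bar r^\perp$. Its derivative in $t_1$ is $Q_1\bar\eta$, and $\langle\bar r,Q_1\bar\eta\rangle=s\|\bar r\|^2\|\bar\eta\|^2\ne0$. So the map is a submersion, and Lemma \ref{lem:robust} applies with $\tau=1/k$.
\end{proof}

The equilibria found in this proof have proportional multipliers. They are thus normalized equilibria in the sense of Rosen \cite{Ro}, and the ratio $t_1/t_2$ supplies the extra parameter that makes the failure robust.

\section{Semidefinite constrained GNEPs}

Let $K=\mathbb S^k_+$, with the Frobenius norm. Then $Y\in N_K(Z)$ means $Z\succeq0\succeq Y$ and $ZY=0$. For $(\bar Z,\bar Y)\in\G_0$ consider the \emph{collective strict complementarity} condition
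\begin{equation}\label{csc}
\rank\bar Z+\rank(\bar Y^1+\cdots+\bar Y^N)=k .
\end{equation}
It is the matrix analogue of the condition in \cite{DFFH} that each active shared inequality has a positive multiplier for at least one player.

\begin{proposition}\label{prop:sdp}
The cone $\mathbb S^k_+$ has order $1/2$. A point $(\bar Z,\bar Y)\in\G_0$ is regular of order $1$ if (\ref{csc}) holds or $\dim\ker\bar Z\le1$. In every other case it is not regular of any order $\alpha>1/2$.
\end{proposition}
\begin{proof}
Let $(Z,Y)\in\G$ and $\tau>0$, and let $P$ be the spectral projector of $Z^1$ for the eigenvalues in $[0,\tau]$. The point with $\hat Z=(I-P)Z^1$ and $\hat Y^\nu=PY^\nu P$ belongs to $\G_0$. Moreover,
\begin{equation}\label{product}
\tau\|(I-P)Y^\nu\|\le\|Z^1Y^\nu\|=\|(Z^1-Z^\nu)Y^\nu\|\le\Delta\|Y\| .
\end{equation}
Since $Y^\nu-\hat Y^\nu=(I-P)Y^\nu+PY^\nu(I-P)$, we obtain
\begin{equation}\label{cut}
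\rho\le\max\big\{\Delta+\|PZ^1\|,\ 2\Delta\|Y\|/\tau\big\}.
\end{equation}
As $\|PZ^1\|\le\sqrt k\,\tau$, the choice $\tau=\sqrt\Delta$ gives order $1/2$.

Next fix $\tau>0$ below all positive eigenvalues of $\bar Z$, and let $(Z,Y)$ be near $(\bar Z,\bar Y)$. Then $P$ is near the projector $\bar P$ onto $\ker\bar Z$. By (\ref{cut}), order $1$ follows once $\|PZ^1\|=O(\Delta)$. If $\ker\bar Z=\{0\}$, then $P=0$. If (\ref{csc}) holds, then $W=-\sum_\nu Y^\nu$ satisfies $PWP\succeq cP$ for a fixed $c>0$. Using $PZ^1=PZ^1P$ and (\ref{product}),
$$
c\|PZ^1\|\le\|PZ^1PWP\|=\|PZ^1WP\|\le N\Delta\|Y\| .
$$
Suppose that $\dim\ker\bar Z=1$. If $Y=0$, then $\rho\le\Delta$ by Lemma \ref{lem:basic}(c). Otherwise some $Z^\nu$ is singular, and so $\|PZ^1\|=\lambda_{\min}(Z^1)\le\Delta$.

Finally suppose that $\dim\ker\bar Z\ge2$ and (\ref{csc}) fails. Then there are orthonormal $a,b\in\ker\bar Z$ with $\bar Y^\nu a=0$ for all $\nu$. Assume that the point is regular of some order $\alpha>1/2$. By Lemma \ref{lem:basic}(a) we may replace each $\bar Y^\nu$ by $\bar Y^\nu-s(\bar P-aa^T)$, with $s>0$ small. Then
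\begin{equation}\label{coercive}
\|\bar Y^\nu w\|\ge s\dist(w,\R a)\quad\mbox{for all }w\in\ker\bar Z .
\end{equation}
Let $R_\tau$ be the rotation through the angle $\tau$ in the plane of $a$ and $b$. Put $(Z^\nu,Y^\nu)=(\bar Z+\tau aa^T,\bar Y^\nu)$ for $\nu\ne2$, and
$$
Z^2=R_\tau Z^1R_\tau^T=\bar Z+\tau(R_\tau a)(R_\tau a)^T,\qquad Y^2=R_\tau\bar Y^2R_\tau^T .
$$
This point lies in $\G$ and has $\Delta=O(\tau^2)$. So there is $(\hat Z,\hat Y)\in\G_0$ at distance $o(\tau)$ as $\tau\downarrow0$. Since $\hat Z=\bar Z+\tau aa^T+o(\tau)$, we have $\rank\hat Z>\rank\bar Z$. The range of $\hat Z$ therefore contains a unit vector $w\in\ker\bar Z$. From $\hat Y^\nu w=0$ we get $\bar Y^1w=o(\tau)$ and $\bar Y^2R_\tau^Tw=o(\tau)$. By (\ref{coercive}), $w$ is within $o(\tau)$ of both lines $\R a$ and $\R R_\tau a$. This is impossible, because these lines meet at the angle $\tau$.
\end{proof}

\begin{theorem}\label{th:sdp}
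Consider a smooth game with $K=\mathbb S^k_+$. For almost every $(v,u)$, the following hold at $\bar p=p(v,u)$.
\begin{itemize}
\item[{\rm(a)}] $\SL$ is calm of order $1/2$ for every LGNE.
\item[{\rm(b)}] Let $(\bar x,\bar Y)$ be an LGNE and $\bar Z=g(\bar x)-u$. Then $\SL$ is calm of order $1$ for $(\bar x,\bar Y)$ if and only if (\ref{csc}) holds or $\dim\ker\bar Z\le1$. Otherwise the best order is exactly $1/2$.
\item[{\rm(c)}] Let ${\cal E}\subset\SL(\bar p)$ be connected. If $\dim\ker(g(x)-u)$ is not constant on ${\cal E}$ and is at least $2$ somewhere on ${\cal E}$, then ${\cal E}$ contains an LGNE whose best order is $1/2$.
\end{itemize}
For $k\ge2$, LGNEs whose best order is $1/2$ occur for almost every $(v,u)$ in a nonempty open set, in all smooth games near some two-player quadratic game.
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:transfer} for all rational $\alpha\in[1/2,1]$. Parts (a) and (b) then follow from Proposition \ref{prop:sdp}. For (c), let ${\cal E}'$ be the subset of ${\cal E}$ where $\dim\ker(g(x)-u)$ is largest. It is closed in ${\cal E}$, nonempty and proper, so it is not open in ${\cal E}$. Both ranks in (\ref{csc}) are lower semicontinuous and their sum never exceeds $k$. Hence they are constant near any point of ${\cal E}$ satisfying (\ref{csc}). So (\ref{csc}) fails at some point of ${\cal E}'$, and (b) applies there. The last assertion follows from (a) and Theorem \ref{th:gap}.
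\end{proof}

\section{Cone reducible, $q$-order and exponential constraints}

Orders below $1/2$ arise at the vertex of the cone. The next lemma bounds the loss there.

\begin{lemma}\label{lem:vertex}
Suppose that every $(\bar z,\bar y)\in\G_0$ with $\bar z\neq0$ is regular of order $\beta$. Then every point of $\G_0$ is regular of order $\alpha=\beta/(1+\beta)$.
\end{lemma}
\begin{proof}
Only points $(0,\bar y)$ need attention. Fix $R>\|\bar y\|$. The set of $(z,y)\in\G$ with $\|z^1\|=1$, $\|y\|\le R$ and $\Delta\le1$ is compact. An estimate $\rho\le\kappa\Delta^\beta$ holds near each of its points, by hypothesis where $\Delta=0$ and by continuity elsewhere. So it holds on the whole set with one constant $\kappa$.

Let $(z,y)\in\G$ satisfy $s:=\|z^1\|\le1$, $\|y\|\le R$ and $\Delta\le1$. If $s\le\Delta^\alpha$, Lemma \ref{lem:basic}(c) gives $\rho\le2\Delta^\alpha$. Otherwise $\Delta/s\le\Delta^{1-\alpha}\le1$, and Lemma \ref{lem:basic}(b) gives
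$\rho(z,y)\le\rho(z/s,y)\le\kappa\Delta^{(1-\alpha)\beta}=\kappa\Delta^\alpha$.
\end{proof}

Recall from \cite[Definition 3.135]{BS} that $K$ is \emph{$C^2$-cone reducible} at $\bar z\in K$ if $K=\Xi^{-1}(C)$ near $\bar z$, where $C\subset\R^j$ is a pointed closed convex cone, $\Xi$ is $C^2$, $\Xi(\bar z)=0$ and ${\rm D}\Xi(\bar z)$ is onto.

\begin{theorem}\label{th:red}
If $m\ge2$ and $K$ is $C^2$-cone reducible at each of its points, then $K$ has order $1/(m-1)$.
\end{theorem}
\begin{proof}
We use induction on $m$. Cones in dimension at most $2$ are polyhedral and have order $1$. Let $m\ge3$, let $\bar z\in K\setminus\{0\}$, and take a reduction $(\Xi,C)$ at $\bar z$.

If $\bar z+td\in K$ for all small $|t|$, then $\pm{\rm D}\Xi(\bar z)d\in C$, so ${\rm D}\Xi(\bar z)d=0$ by pointedness. Taking $d=\bar z$ shows that $j\le m-1$. Complete $\Xi$ to a local $C^2$ diffeomorphism $\Psi$ with $\Psi(\bar z)=0$. It carries $K$ locally onto $K'=C\times\R^{m-j}$. For $c\in C$ near $0$, the cone $K'$ therefore has a reduction $\Xi'$ at $(c,0)$. By the same pointedness argument, ${\rm D}\Xi'(c,0)$ vanishes on $\{0\}\times\R^{m-j}$. Hence $\Xi'(\cdot,0)$ is a reduction of $C$ at $c$. By scaling, $C$ is reducible at all its points. The induction hypothesis and Lemma \ref{lem:basic} show that $K'$ has order $1/(m-2)$.

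The map $(z^\nu,y^\nu)\mapsto(\Psi(z^\nu),({\rm D}\Psi(z^\nu)^*)^{-1}y^\nu)$, applied for every $\nu$, is a local $C^1$ diffeomorphism. It carries the sets $\G$ and $\G_0$ of $K$ locally onto those of $K'$. Near a given point $(\bar z,\bar y)\in\G_0$ it changes $\rho$ and $\Delta$ by bounded factors. So $(\bar z,\bar y)$ is regular of order $1/(m-2)$. Lemma \ref{lem:vertex} now gives order $1/(m-1)$.
\end{proof}

This bound is attained by a semialgebraic cone. For $w\in\R^k$ write $w_{[j]}=(w_1,\ldots,w_j)$, and define the norm
$$
\varphi_k(w)=\sum_{j=2}^k\|w_{[j]}\|_2 .
$$

\begin{theorem}\label{th:norms}
Let $k=m-1\ge2$.
\begin{itemize}
\item[{\rm(a)}] The cone $\epi\varphi_k$ is $C^2$-cone reducible at each point, and its best order is $1/(m-1)$.
\item[{\rm(b)}] For $1<q<\infty$, the best order of $\epi\|\cdot\|_q\subset\R^m$ is $\min\{1/2,1-1/q\}$.
\end{itemize}
In both cases, each larger order fails robustly in a quadratic game with at most $m+2$ players.
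\end{theorem}
\begin{proof}
Let $\varphi$ be either norm. Suppose that $w^+$ and $w^-$ are points of differentiability of $\varphi$ that depend on $\tau>0$ and differ only in the sign of the first coordinate. Give two players the points $(w^\pm,\varphi(w^\pm))$ and the normals $(\nabla\varphi(w^\pm),-1)$. This defines $\zeta_\tau\in\G$ with $\Delta=2|w^+_1|$. For the choices below, $\zeta_\tau$ converges to a point of $\G_0$ as $\tau\downarrow0$. If $\rho(\zeta_\tau)=o(\tau)$, take a nearest point of $\G_0$ and scale its two normals to have last coordinate $-1$. This gives $\hat w$ and $d^\pm$ with
\begin{equation}\label{sub}
\hat w=w^++o(\tau),\qquad d^\pm\in\partial\varphi(\hat w),\qquad d^\pm=\nabla\varphi(w^\pm)+o(\tau).
\end{equation}

(a) The cone is pointed, so it is reducible at the origin. It is also reducible at interior points and at boundary points with $w_{[2]}\ne0$, where $\varphi_k$ is smooth. At any other boundary point, $w_{[i]}=0$ and $w_{i+1}\neq0$ for some $2\le i<k$. There the map $\Xi(w,s)=(w_{[i]},\,s-\sum_{j>i}\|w_{[j]}\|_2)$ reduces the cone to $\epi\varphi_i$. Theorem \ref{th:red} gives order $1/k$.

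Take $w^\pm=(\pm\tau^k,\tau^{k-1},\ldots,\tau)$, so that $\Delta=2\tau^k$. Since $\|w^\pm_{[j]}\|_2=\tau^{k+1-j}(1+O(\tau^2))$,
$$
\partial_1\varphi_k(w^\pm)=\pm\tau+O(\tau^2),\qquad \partial_i\varphi_k(w^\pm)=1+\tau+O(\tau^2)\quad(2\le i<k).
$$
An order above $1/k$ would give (\ref{sub}). Then $d^+\ne d^-$, so $\varphi_k$ is not differentiable at $\hat w$, and $\hat w_{[2]}=0$. Also $\hat w_k=\tau+o(\tau)\ne0$. For $k=2$ this is already a contradiction. Otherwise let $i$ be the largest index with $\hat w_{[i]}=0$, so that $2\le i<k$. Only the term $\|w_{[i]}\|_2$ contributes to the $i$th coordinate of a subgradient at $\hat w$. Hence $d_i^+\le1$, contrary to $d_i^+=1+\tau+o(\tau)$.

(b) Away from the origin, the boundary is a $C^1$ hypersurface. Its outer unit normal $\textbf{n}$ is locally H\"older continuous of order $\beta=\min\{1,q-1\}$. Let $(z,y)\in\G$ be near a point of $\G_0$ with $\bar z\ne0$. If $y=0$, then $\rho\le\Delta$. Otherwise some $z^\mu$ is a boundary point, and comparison with $\hat z=z^\mu$ and $\hat y^\nu=\|y^\nu\|\textbf{n}(z^\mu)$ gives $\rho=O(\Delta^\beta)$. Lemma \ref{lem:vertex} yields the stated order.

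For $q\ge2$ this order is best by Theorems \ref{th:gap} and \ref{th:order}(a). For $q<2$ take $w^\pm=(\pm\tau^{q/(q-1)},\tau,0,\ldots,0)$. Then $\Delta=2\tau^{q/(q-1)}$ and $\partial_1\varphi(w^\pm)=\pm\tau+o(\tau)$. An order above $1-1/q$ would give (\ref{sub}) with $\hat w\neq0$ and $d^+\ne d^-$. This contradicts the differentiability of $\|\cdot\|_q$ at $\hat w$.

The last assertion follows from Theorem \ref{th:order}(b) with $N=2$, or from Theorem \ref{th:gap} when $q\ge2$.
\end{proof}

By Lemma \ref{lem:basic}(d), every finite product of polyhedral, second-order and positive semidefinite cones has order $1/2$. Our last example is the exponential cone
$$
K_{\exp}=\{z\in\R^3:z_2>0,\ z_2e^{z_1/z_2}\le z_3\}\cup\{z\in\R^3:z_1\le0,\ z_2=0,\ z_3\ge0\}.
$$

\begin{theorem}\label{th:exp}
For $K=K_{\exp}$ there is a two-player quadratic game in which every order $\alpha>0$ fails robustly. For all nearby games and shared parameters, some perturbations of sizes $\varepsilon_k\to0$ have LGNEs at distance at least $c/\log(1/\varepsilon_k)$ from the unperturbed set, where $c>0$.
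\end{theorem}
\begin{proof}
First, $N_K(z)$ is contained in a ray whenever $z\in K$ and $z_3>0$. If $z_2>0$, this holds because the defining inequality is smooth with nonzero gradient. If $z_2=0$, then $z+(0,0,s)\in K$ for small $|s|$, so every normal $y$ has $y_3=0$. Testing $y\in K^\circ$ against $(s,1,e^s)$ for all real $s$ then gives $y_1=0$ and $y_2\le0$.

For $t=(t_0,t_1,t_2)\in T=(1/2,2)^3$ define $\gamma_k(t)\in\G$ by
$$
\begin{array}{ll}
z^1=t_0(ke^{-k},e^{-k},1),\qquad&y^1=t_1(1/k,\ 1/k-1,\ -e^{-k}/k),\\[4pt]
z^2=t_0(0,0,1),&y^2=t_2(0,-1,0).
\end{array}
$$
These maps converge uniformly to a linear map $\gamma:T\to\G_0$, and $0<\Delta\le4ke^{-k}$. If $\rho<1/2$, a nearest point of $\G_0$ has $\hat z_3>0$, so its two normals lie on one ray. The norms of $y^1$ and $y^2$ are bounded away from zero, and the angle between them is asymptotic to $1/k$. Hence $\rho\ge c'/k$ on $\gamma_k(T)$ for some $c'>0$ and all large $k$.

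Take $Q_2=I$ and any $Q_1\succ0$ whose $(1,2)$ entry is nonzero. Then (\ref{subm}) is an invertible linear map, and Lemma \ref{lem:robust} applies for every $\alpha>0$. Since $\log(1/\Delta)\ge k/2$ for large $k$, the first inequality in (\ref{lower}) gives the logarithmic bound.
\end{proof}

\begin{corollary}
Let $\alpha(K)$ be the supremum of the orders of $K$, and zero if there is none. As $K$ ranges over the definable closed convex cones, $\alpha(K)$ takes exactly the values in $[0,1/2]\cup\{1\}$.
\end{corollary}
\begin{proof}
Combine Lemma \ref{lem:basic}(e) with Theorems \ref{th:order}(a), \ref{th:gap}, \ref{th:norms}(b) and \ref{th:exp}.
\end{proof}

\section{Conclusions}

For generic parameters, the response of the LGNE set to disagreement about a shared definable cone is governed by the cost of making normals at nearby points of the cone normal at one point. This cost is linear only for polyhedral cones. It is a square root for second-order and semidefinite cones, and it can be at least logarithmic for the exponential cone. All these losses occur in quadratic games whose consensus LGNE is globally Lipschitz. In particular, the Lipschitz error bound used in the analysis of Newton-type methods for shared inequalities \cite{IS,DFFH,FHIS} is not a generic property of the whole solution set for any non-polyhedral cone.

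Several questions remain. We have not determined the least number of players needed for the robust failures in Theorem \ref{th:norms}. Our upper bounds for $\SL$ say nothing about the exceptional null set of parameters. It would also be useful to know which LGNEs of the shared game are limits of LGNEs under a prescribed direction of disagreement, and how fast Newton-type methods converge at the equilibria of order $1/2$ in Theorem \ref{th:sdp}.

\end{document}
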